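# On uniqueness and paraunitary completion of coprime factors of multivariate auto-correlation matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study factorizations $\Gamma=X^*X$, where $X$ is an $n\times K$ matrix of complex Laurent polynomials in $d$ variables. The factor is assumed coprime, that is, of rank $K$ at every point of $(\mathbb C\setminus\{0\})^d$. We prove that $\Gamma$ determines such a factor up to a paraunitary polynomial matrix, for all but fewer than $(d+2)(d+3K+1)$ values of $n$. The sizes covered are explicit and include every power of two $n\ge 2(d+3K+1)$. The case $\Gamma=I$ solves the multivariate paraunitary completion problem for these sizes. In particular, every unit vector can be completed, apart from $O(d^2)$ possibly exceptional lengths. The main tool is the fact that every nonzero Laurent polynomial divides a nonzero entry of some $2\times2$ paraunitary matrix.

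*Keywords:* matrix polynomial, auto-correlation, uniqueness, paraunitary completion, Witt's theorem, orthonormal wavelets

## 1. Introduction

Let $R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$, with $d\ge1$. For a matrix $M=\sum_\alpha M[\alpha]z^\alpha$ over $R$, put $M^*=\sum_\alpha \overline{M[\alpha]}^{\top}z^{-\alpha}$. On the torus $\mathbb T^d$ this is the usual adjoint. We consider factorizations

$$\Gamma=X^*X,\qquad X\in R^{n\times K}. \tag{1}$$

Each row of $X$ encodes a finitely supported $K$-channel signal on $\mathbb Z^d$, and $\Gamma$ encodes the sum of the auto-correlations of these $n$ signals. A matrix $U\in R^{n\times n}$ is *paraunitary* if $U^*U=I$. Replacing $X$ by $UX$ does not change $\Gamma$. This raises two questions:

- are all factors of $\Gamma$ without zeros obtained from one of them in this way?
- in particular, if $X^*X=I$, can $X$ be completed to a paraunitary matrix?

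For one signal in one variable, Usevich, Flamant, Clausel and Brie [1] showed that common zeros are the only source of non-trivial ambiguity. The first question asks whether this principle holds for mixtures of signals in several variables. The second is the matrix extension problem of wavelet and filter bank theory.

We call $X$ *coprime* if it has rank $K$ at every point of $(\mathbb C\setminus\{0\})^d$. Put

$$t=d+3K+1 .$$

We call $n$ *admissible* for $(d,K)$ if there is a power of two $\ell$ such that

$$t\le \ell\le n-t\qquad\text{and}\qquad \ell\ge\min\{n/2,\;2^{d-2}\}. \tag{2}$$

Every power of two $n\ge 2t$ is admissible. So is every $n\ge3t$ outside the intervals $2^k<n<2^k+t$ with $0\le k\le d-2$. Hence fewer than $(d+2)t$ positive integers are not admissible (see Appendix A). Our main result is the following.

**Theorem 1.** *Let $n$ be admissible for $(d,K)$, and let $X,Y\in R^{n\times K}$ be coprime. Then $X^*X=Y^*Y$ if and only if $Y=UX$ for a paraunitary $U\in R^{n\times n}$.*

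**Corollary 2.** *If $n$ is admissible for $(d,K)$, then every $X\in R^{n\times K}$ with $X^*X=I$ consists of the first $K$ columns of a paraunitary matrix.*

For example, in $20$ variables every unit vector of length $56$ to $64$, $88$ to $128$, or $152$ to $256$ can be completed.

*Related work.* In one variable, completion is classical and constructive [2, 3, 4]. In several variables, a unit vector of length two is completed by an explicit formula. For longer vectors, the general constructions each give up one requirement. Householder matrices are unitary but rational [5]. The Quillen–Suslin theorem gives completions that are polynomial but not unitary [6]. The constructions in [7, 8] use additional generators. We know of no published result that completes all unit vectors of some length $n\ge3$ in $d\ge2$ variables. The existence of factorizations (1) is a separate matter, treated in [9, 10].

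Theorem 1 is a form of Witt's extension theorem over $R$. The standard versions over rings of positive dimension assume that the form contains hyperbolic planes [11, 12]. They do not apply here, since $v^*v=0$ forces $v=0$. We instead start from a rational solution and remove its poles, along which the form is isotropic. This follows the spirit of Kneser's method of neighbouring lattices [13]. We also use Eichler transformations [12], two theorems of Pfister [14], Kleiman's general position argument [15], and the clearing of denominators by conjugation familiar from Suslin's work [16]. The main new ingredient is Lemma 7, which plays the role of the strong approximation theorem of arithmetic.

*Caveat.* Unlike [1], we impose no degree constraints, and we give no bound on the degree of $U$. For $d\ge2$, our coprimeness (also called zero-primeness) is stronger than the absence of a common factor. Theorem 1 does need some restriction on $n$ (Example 16), but we do not claim that (2) is optimal. We prove no positive result for the sizes that (2) excludes.

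*Organization of the paper.* Section 2 collects the background. Section 3 constructs paraunitary matrices with prescribed behaviour modulo an ideal. Theorem 1 is proved in Section 4. Section 5 treats factors with a common divisor, completion and wavelets.

## 2. Background: Laurent polynomials and isotropic ideals

In all lemmas below, $n$ is admissible for $(d,K)$. In particular,

$$n\ge 2t=6K+2d+2. \tag{3}$$

### 2.1. Coprime matrices and general position

A *point* is an element $P\in(\mathbb C\setminus\{0\})^d$. Its reflection is $P^*=(1/\overline{P_1},\dots,1/\overline{P_d})$, so that $M^*(P)=\overline{M(P^*)}^{\top}$. We have $P=P^*$ exactly on $\mathbb T^d$.

Let $\mathfrak a=\mathfrak a^*$ be an ideal and $S=R/\mathfrak a$. The points of $S$ are the zeros of $\mathfrak a$. A matrix $M$ over $S$ is *coprime* if it has full column rank at every point of $S$. By the Nullstellensatz, this holds exactly when $M$ has a left inverse, or equivalently when $M^*$ has a right inverse. In that case $\ker M^*$ is a direct summand, and its values at a point $P$ fill $\ker M^*(P)$. We write $(M,M')$ for the matrix formed by the columns of $M$ and $M'$.

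**Lemma 3.** *Let $\Omega$ be a locally closed set of points of $S$, of dimension at most $e$, and let $M\in S^{n\times k}$.*

*(a) Let $v\in S^n$. Let $\mathcal N\subset S^n$ be a submodule whose values at each point of $\Omega$ span a space of dimension greater than $k+e$. Then for some $c\in\mathcal N$, the vector $v+c$ lies outside the column span of $M$ at every point of $\Omega$.*

*(b) Suppose that at each point of $\Omega$ the matrix $M$ has rank $k$, and a matrix $\Phi$ with $n$ columns has rank at least $k+e$. Then for some constant unitary matrix $g$, the matrix $\Phi gM$ has rank $k$ at every point of $\Omega$.*

*Proof.* In (a), let $c$ range over the $\mathbb C$-linear combinations of finitely many generators of $\mathcal N$. In (b), let $g$ range over $GL_n(\mathbb C)$. In both cases, the parameters that fail at a given point have codimension greater than $e$. Those that fail somewhere on $\Omega$ therefore lie in a proper subvariety. For (b), it remains to recall that the unitary group is Zariski dense in $GL_n(\mathbb C)$. ∎

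### 2.2. Isotropic ideals

For a prime ideal $\mathfrak p$, let $\kappa(\mathfrak p)$ be the fraction field of $R/\mathfrak p$. If $\mathfrak p=\mathfrak p^*$, this field inherits the involution, and $\kappa(\mathfrak p)=\kappa_0(i)$, where $\kappa_0$ is the fixed field.

**Definition 4.** An ideal $\mathfrak a=\mathfrak a^*$ is *isotropic* if for every prime $\mathfrak p=\mathfrak p^*$ containing $\mathfrak a$ there is a nonzero $v\in\kappa(\mathfrak p)^n$ with $v^*v=0$.

The zero ideal and the ideals of points of $\mathbb T^d$ are not isotropic. Hence an isotropic ideal has no zeros on $\mathbb T^d$, and its zero set has dimension at most $d-1$. A larger $*$-invariant ideal is again isotropic.

**Theorem 5** (Pfister; see [14, Ch. XI]). *Let $\kappa_0$ be a field of characteristic zero in which $-1$ is a sum of squares. The least number of squares needed is a power of two. If $\kappa_0$ has transcendence degree $e$ over $\mathbb R$, this number is at most $2^e$.*

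The next lemma is the only place where the powers of two in (2) are used.

**Lemma 6.** *Let $\mathfrak a\ne R$ be isotropic and $S=R/\mathfrak a$. There are a nonzero $\gamma=\gamma^*\in S$ and a matrix $W\in S^{n\times t}$ such that $W^*W=0$ and $W$ has rank $t$ wherever $\gamma\neq0$.*

*Proof.* Let $\mathfrak p=\mathfrak p^*$ be a prime containing $\mathfrak a$. Scaling an isotropic vector so that one entry is $1$ shows that $-1$ is a sum of $2n-2$ squares in $\kappa_0$. By (2), either $2n-2<4\ell$ or $2^{d-1}\le2\ell$. In both cases Theorem 5 shows that $2\ell$ squares suffice. So $-1$ is a sum of $\ell$ elements $c^*c$ with $c\in\kappa(\mathfrak p)$.

For any sum $\theta$ of $2^j$ such elements, there is a square matrix $C$ of size $2^j$ with $C^*C=\theta I$. This follows by the usual doubling. If $A^*A=\alpha I$ and $B^*B=\beta I$ with $\alpha\beta\neq0$, then

$$C=\begin{bmatrix}A&-\alpha^{-1}AB^*A\\ B&A\end{bmatrix}$$

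satisfies $C^*C=(\alpha+\beta)I$. If $\alpha\beta=0$, a block diagonal matrix does. Thus $C^*C=-I_\ell$ is solvable over $\kappa(\mathfrak p)$. For a prime $\mathfrak p\ne\mathfrak p^*$, it is solvable over $\kappa(\mathfrak p)\times\kappa(\mathfrak p^*)$ by $C=(I,-I)$.

Let $\Sigma$ be the set of self-adjoint elements of $S$ lying in no minimal prime. The ring $\Sigma^{-1}S$ is Artinian, and we have just solved $C^*C=-I_\ell$ modulo its nilradical. Lift the solution and replace $C$ by $C(-C^*C)^{-1/2}$, defined by a finite binomial series. This gives an exact solution.

Clearing denominators, we get $C\in S^{\ell\times\ell}$ and $\gamma\in\Sigma$ with $C^*C=-\gamma^2I$. Since $t\le\ell\le n-t$, we can form $W$ by stacking $\gamma I_t$, the first $t$ columns of $C$, and $n-t-\ell$ zero rows. ∎

## 3. Paraunitary matrices modulo an ideal

### 3.1. Key lemma

Let $SU_2(R)$ be the group of $2\times2$ paraunitary matrices of determinant one. For $f\in R$, put

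$$N_f=\{h\in SU_2(R): h\equiv I \bmod f\}.$$

This group is stable under conjugation by paraunitary matrices. Since $h^*=h^{-1}$, we have $N_f=N_{f^*}$.

**Lemma 7.** *If $f(P)f^*(P)\ne0$, then there is $h\in N_f$ with $h_{12}(P)\neq0$.*

In particular, for every $f\ne0$ the identity $|a|^2+|fc|^2=1$ on $\mathbb T^d$ has a solution $a,c\in R$ with $c\neq0$.

*Proof.* Fix $P$. Call $f$ *good* if $f(P)f^*(P)\neq0$ and the group $N_f(P)$ of values at $P$ contains a non-scalar matrix. The Zariski closure of $N_f(P)$ is normalized by the constant group $SU(2)$, hence by $SL_2(\mathbb C)$. For good $f$ it is therefore all of $SL_2(\mathbb C)$. So it suffices to prove that every $f$ with $f(P)f^*(P)\ne0$ is good.

We derive four rules from the identity

$$ghg^{-1}h^{-1}-I=\big[(g-I)(h-I)-(h-I)(g-I)\big]g^{-1}h^{-1}. \tag{4}$$

In rules (ii)–(iv) we assume that $f(P)f^*(P)\neq0$.

(i) *If $f$ and $f'$ are good, so are $f^*$ and $ff'$.*

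By (4), commutators of elements of $N_f$ and $N_{f'}$ lie in $N_{ff'}$. By Zariski density, they are not all scalar at $P$.

(ii) *Let $\sigma=\sigma^*$ be good. If some $g\in SU_2(R[1/\sigma])$ is congruent to $I$ modulo $f$ and is non-scalar at $P$, then $f$ is good.*

Choose $k\ge1$ so that $\sigma^k(g-I)$ has entries in $fR$ and $\sigma^kg^{-1}$ has entries in $R$. For $h\in N_{\sigma^{2k}}$, identity (4) gives $ghg^{-1}h^{-1}\in N_f$. By (i), the values $h(P)$ are Zariski dense in $SL_2(\mathbb C)$. So one of these commutators is non-scalar at $P$.

(iii) *If $f=q+q^*$, where $q$ is good and $q(P)\ne q^*(P)$, then $f$ is good.*

Apply (ii) with $\sigma=qq^*$ and $g=\operatorname{diag}(-q/q^*,-q^*/q)$. This matrix is non-scalar at $P$ because $q(P)\ne\pm q^*(P)$.

(iv) *Let $f=a+b$. If $1+aa^*$ and $1+bb^*$ are good, and $1-ab^*$ and $1-a^*b$ do not vanish at $P$, then $f$ is good.*

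Put $\sigma=(1+aa^*)(1+bb^*)$ and

$$\xi=\begin{bmatrix}1&a\\-a^*&1\end{bmatrix}\begin{bmatrix}1&b\\-b^*&1\end{bmatrix}=\begin{bmatrix}1-ab^*&f\\-f^*&1-a^*b\end{bmatrix}.$$

Let $H\subset GL_2(R[1/\sigma])$ be generated by $\xi$ and the constant diagonal unitary matrices. Since $\xi^*\xi=\sigma I$, its commutator subgroup lies in $SU_2(R[1/\sigma])$. Modulo $f$ the group $H$ is triangular, so its second derived subgroup $H''$ is congruent to $I$.

The matrix $\xi(P)$ has no zero entry. The only proper closed subgroups of $PGL_2(\mathbb C)$ containing the diagonal torus are the torus, its normalizer and the two triangular groups. Hence $H(P)$ is Zariski dense in $PGL_2(\mathbb C)$, and so is $H''(P)$. Rule (ii) now applies to some $g\in H''$.

We finish by induction. Let $R_j$ be the ring of Laurent polynomials in $z_1,\dots,z_j$. For $f\in R_j$, let $L$ be the difference between the largest and smallest exponents of $z_j$ in $f$. We use induction on $j$, and for fixed $j$ on $L$. Nonzero constants are good. Multiplying $f$ by a unit does not change $N_f$, so we may assume that the exponents lie in $[0,L]$. If $L=0$, then $f\in R_{j-1}$.

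If $L\geq1$, write $f=a+b$, where $a\in R_{j-1}$ and $b$ has exponents in $[1,L]$. After multiplying $f$ by a small positive constant, the four polynomials in (iv) are nonzero at $P$. The polynomial $1+aa^*\in R_{j-1}$ is good by induction.

The self-adjoint polynomial $1+bb^*$ has exponents in $[1-L,L-1]$. It therefore equals $q+q^*$ for some $q\in R_j$ with exponents in $[0,L-1]$. Adding a generic imaginary constant to $q$ ensures that $q(P)q^*(P)\neq0$ and $q(P)\ne q^*(P)$. Then $q$ is good by induction, $1+bb^*$ is good by (iii), and $f$ is good by (iv). ∎

### 3.2. Lifting Eichler transformations

From now on, fix a coprime $Y\in R^{n\times K}$. Let $G$ be the group of paraunitary matrices $U$ with $UY=Y$.

Let $\mathfrak a$ be isotropic and $S=R/\mathfrak a$. A matrix over $S$ *lifts* if it is the reduction of an element of $G$. Suppose that $a\in S^n$ satisfies

$$Y^*a=0,\qquad a^*a=0,\qquad (Y,a)\text{ is coprime over }S. \tag{5}$$

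Put $\mathcal N=\ker(Y,a)^*\subset S^n$. For $c\in\mathcal N$ and $\mu\in S$ with $\mu+\mu^*=c^*c$, the Eichler transformation

$$E(c,\mu)=I+ca^*-ac^*-\mu\,aa^*$$

is unitary, and

$$E(c,\mu)E(c',\mu')=E(c+c',\;\mu+\mu'+c^*c'). \tag{6}$$

**Lemma 8.** *Under (5), every $E(c,\mu)$ lifts.*

*Proof.* Let $\mathcal M$ be the set of $c\in\mathcal N$ such that, for every $s\in S$, the matrix $E(sc,\mu)$ lifts for some $\mu$. By (6), $\mathcal M$ is a submodule. We first show that $\mathcal M=\mathcal N$. By Nakayama's lemma, it suffices to show that their spaces of values agree at each point $P$ of $S$. Recall that $P\ne P^*$.

Since $Y^*$ has a right inverse, we can represent $a$ by a vector in $R^n$ with $Y^*a=0$. Put $M=(Y,a)$ and $k=K+1$. Call $F=(u,u')\in R^{n\times2}$ a *plane at $P$* if

$$M^*F=0,\qquad F^*F=\nu I_2\ \text{ with }\nu\in R,\qquad \nu(P)\neq0 .$$

*Step 1: if $(u,u')$ is a plane at $P$, then $u(P)\in\mathcal M(P)$.*

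Put $Z=u'a^*-au'^*$, so that $Z^*=-Z$. Define

$$T=(I+Z/2)(I-Z/2)^{-1},\qquad \sigma=\det(I-Z/2)\det(I+Z/2).$$

Then $T$ is a rational unitary matrix fixing $Y$, and $\sigma T$ and $\sigma T^{-1}$ are polynomial. Modulo $\mathfrak a$ we have $Z^2=-\nu aa^*$ and $Z^3=0$. Hence $\sigma=\sigma^*$ is a unit in $S$, and $T$ reduces to $E(u',\nu/2)$.

For $h\in N_{\sigma^2\nu}$, put

$$g=I+\nu^{-1}F(h-I)F^*.$$

Then $g\in G$, $ga=a$, $gF=Fh$, and $g\equiv I \bmod\sigma^2$. The last property makes $Tg^{-1}T^{-1}$ polynomial, so $gTg^{-1}T^{-1}\in G$. By (6), this commutator reduces to an Eichler transformation with vector

$$gu'-u'=h_{12}u+(h_{22}-1)u'.$$

Let $\lambda=\zeta z^\alpha$ with $|\zeta|=1$. Conjugating $h$ by $\operatorname{diag}(\pm\lambda,1)$ multiplies $h_{12}$ by $\pm\lambda$ and keeps $h_{22}$. The quotient of the two resulting transformations lifts and has vector $2\lambda h_{12}u$. The elements $2\lambda$ generate $R$ as an additive group, so $h_{12}u\in\mathcal M$. By Lemma 7 we can choose $h$ with $h_{12}(P)\ne0$.

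*Step 2: a plane at $P$ exists.*

After a constant unitary change of coordinates, $M(P)$ and $M(P^*)$ vanish outside their first $2k$ rows. By (3), $n\ge4k+2$. Let $J$ be a real antisymmetric signed permutation of the first $4k+2$ coordinates, extended by zero, that exchanges the first $2k$ coordinates with the next $2k$.

For $u$ supported on these $4k+2$ coordinates, put $u'=J(u^*)^{\top}$. Then $u^*u'=0$ and $u'^*u'=u^*u$. The condition $M^*F=0$ becomes the linear system

$$M^*u=0,\qquad M^{\top}Ju=0.$$

At both $P$ and $P^*$, the two halves of this system have rank $k$ and involve disjoint sets of coordinates. So the system has full row rank at both points. Consequently, any two solutions at these points are the values of one solution over $R$. Choose $u(P)=u(P^*)=e_{4k+1}$. Then $\nu(P)=1$.

*Step 3: $\mathcal M(P)=\mathcal N(P)$.*

Keep the plane from Step 2. Let $w_0\in\mathcal N(P)$ have nonzero $(4k+1)$-th coordinate. Since $e_{4k+1}\in\mathcal N(P)$, such vectors span $\mathcal N(P)$. As in Step 2, choose $w\in R^n$ with $M^*w=0$, $w(P)=w_0$ and $w(P^*)=e_{4k+1}$. Then $w^*w$ and $w^*u$ are nonzero at $P$.

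The matrix $(w^*w\,I-2ww^*)F$ is another plane at $P$, with first column $(w^*w)u-2(w^*u)w$. Step 1, applied to both planes, gives $w_0\in\mathcal M(P)$.

*Step 4: the parameter $\mu$.*

We now know that $\mathcal M=\mathcal N$. By (6), it remains to lift $E(0,\mu)$ when $\mu^*=-\mu$. Taking commutators in (6) shows that $E(0,c^*c'-c'^*c)$ lifts for all $c,c'\in\mathcal N$. By Step 2 the elements $c^*c'$ have no common zero. So we can write $\mu/2=\sum_jc_j^*c_j'$ with $c_j,c_j'\in\mathcal N$. The product of the corresponding commutators is $E(0,\mu)$. ∎

### 3.3. Isotropic vectors and Witt's theorem modulo an ideal

**Lemma 9.** *Let $\mathfrak a$ be isotropic and $S=R/\mathfrak a$. Let $M\in S^{n\times k}$ be coprime, with $k\le3K$, and let $b\in S^k$. Then there is $a\in S^n$ such that $M^*a=b$, $a^*a=0$ and $(M,a)$ is coprime.*

*Proof.* We use Noetherian induction on $\mathfrak a$, the case $\mathfrak a=R$ being trivial. Take $\gamma$ and $W$ from Lemma 6. By induction there is a solution modulo $\gamma$. Using a right inverse of $M^*$, lift it to $a\in S^n$ with $M^*a=b$.

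The matrix $(M,a)$ has full rank where $\gamma=0$. By Lemma 3(a), adding an element of $\gamma\ker M^*$ to $a$ makes $(M,a)$ coprime. Choose $y$ with $M^*y=0$ and $a^*y=1$. By Lemma 3(a) again, adding an element of $\ker(M,a)^*$ to $y$ makes $(M,a,y)$ coprime. These two steps need $n>2k+d+1$, which follows from (3).

Since $t\ge(k+2)+(d-1)$, Lemma 3(b) applies to $\Phi=W^*$. After multiplying $W$ by a constant unitary matrix, $W^*(M,a,y)$ has rank $k+2$ wherever $\gamma\ne0$. Therefore the image of $(M,a,y)^*W$ contains $\gamma^NS^{k+2}$ for some $N$.

For self-adjoint $\lambda\in\gamma S$, put

$$\varepsilon(\lambda)=(a+\lambda y)^*(a+\lambda y)=a^*a+2\lambda+\lambda^2y^*y.$$

We have $\varepsilon(0)\in\gamma S$. If $\varepsilon(\lambda)\in\gamma^jS$ with $j\ge1$, then $\varepsilon(\lambda-\varepsilon(\lambda)/2)\in\gamma^{j+1}S$. So we can choose $\lambda$ with $\varepsilon(\lambda)\in\gamma^{N+1}S$. There is then $w\in\gamma WS^t$ with

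$$M^*w=0,\qquad y^*w=0,\qquad a^*w=-\varepsilon(\lambda)/2 .$$

Put $a'=a+\lambda y+w$. Since $w^*w=0$, we get $M^*a'=b$ and $a'^*a'=0$.

Where $\gamma=0$, we have $a'=a$. Elsewhere $W^*(M,a')=W^*(M,a+\lambda y)$ has rank $k+1$. Hence $(M,a')$ is coprime. ∎

**Corollary 10.** *Let $\tau=\tau^*$ generate an isotropic ideal. Let $M\in R^{n\times k}$ be coprime and let $Z\in R^{k\times m}$, where $k\le2K$ and $m\le K$. Then there is $B\in R^{n\times m}$ such that $M^*B=Z$, $B^*B\equiv0\bmod\tau$, and $(M,B)$ is coprime over $R$.*

*Proof.* Lemma 9 gives the columns of $B$ modulo $\tau$ one at a time, each orthogonal to the previous ones. Lift them so that $M^*B=Z$. Then, column by column, add elements of $\tau\ker M^*$ to obtain full rank where $\tau\neq0$. Lemma 3(a) allows this because $n-2K>3K-1+d$. ∎

**Proposition 11.** *Let $\mathfrak a$ be isotropic, $S=R/\mathfrak a$ and $m\le K$. Let $A,A'\in S^{n\times m}$ satisfy $Y^*A=Y^*A'$ and $A^*A=A'^*A'$. Suppose that $(Y,A)$ and $(Y,A')$ are coprime. Then $A'=gA$ over $S$ for some $g\in G$.*

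*Proof.* We match the columns one at a time. Let $M$ consist of $Y$ and the columns already matched, so that $M$ has $k\le2K-1$ columns. Let $v$ and $u$ be the next columns of $A$ and $A'$. Then $M^*v=M^*u$ and $v^*v=u^*u$. Every Eichler transformation used below fixes $M$, and lifts by Lemma 8.

By Lemma 9, there is $a$ with $a^*a=0$, $M^*a=0$, $a^*v=1$ and $(M,v,a)$ coprime. For $c\in\ker(M,a)^*$, the transformation $E(c,c^*c/2)$ sends $v$ to $v+c$ plus a multiple of $a$. By Lemma 3(a) and (3), we can choose $c$ so that $v+c$ is nowhere in the span of $(M,u,a)$. We may therefore assume that $(M,u,v)$ is coprime.

Lemma 9 now gives a new vector $a$ with $a^*a=0$, $M^*a=0$, $a^*u=a^*v=1$ and $(M,u,v,a)$ coprime. Put $c=u-v$ and $\mu=-c^*v$. Then $c\in\ker(M,a)^*$ and $\mu+\mu^*=c^*c$, and $E(c,\mu)v=u$. ∎

## 4. Uniqueness of factorizations

### 4.1. Removable denominators

Let $1\le m\le K$. For $Q\in R^{m\times m}$, put $\tau_Q=\det Q\,\det Q^*$. We call $Q$ a *denominator* if $\tau_Q$ generates an isotropic ideal. A product of two matrices of the same size is a denominator exactly when both factors are.

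A *frame* for $Q$ is a matrix $A\in R^{n\times m}$ such that

$$Y^*A=0,\qquad A^*A\equiv0\bmod\tau_Q,\qquad (Y,A)\text{ is coprime}.$$

Every denominator has a frame, by Corollary 10. To a frame we attach the following module of rational vectors, a version of Kneser's neighbour of $R^n$:

$$\mathcal L(A,Q)=AQ^{-1}R^m+\{v\in R^n: A^*v\in Q^*R^m\}. \tag{7}$$

Directly from the definition, $v^*w\in R$ for all $v,w\in\mathcal L(A,Q)$.

**Definition 12.** A denominator $Q$ is *removable* if $\mathcal L(A,Q)=VR^n$ for some frame $A$ and some rational matrix $V$ with $V^*V=I$ and $VY=Y$.

**Lemma 13.**

*(a) If the condition in Definition 12 holds for one frame, it holds for every frame.*

*(b) Matrices invertible over $R$ are removable. If a scalar $\delta$ is removable, so is $\operatorname{diag}(1,\dots,\delta,\dots,1)$.*

*(c) Let $Q_1,Q_2$ be denominators of the same size, with $Q_1$ removable. Then $Q_2Q_1$ is removable if and only if $Q_2$ is.*

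*Proof.* (a) Changing $A$ by a multiple of $\tau_Q$ does not change the second summand in (7). It changes the columns of $AQ^{-1}$ by elements of $(\det Q^*)R^n$, which lie in that summand. So $\mathcal L(A,Q)$ depends only on $A$ modulo $\tau_Q$. Also $g\mathcal L(A,Q)=\mathcal L(gA,Q)$ for $g\in G$. Now apply Proposition 11 with $\mathfrak a=(\tau_Q)$.

(b) For invertible $Q$, the module (7) is $R^n$. For the diagonal matrix it equals $\mathcal L(a,\delta)$, where $a$ is the corresponding column of $A$.

(c) Let $A$ be a frame for $Q_2Q_1$. It is also a frame for $Q_1$, so by (a) we have $\mathcal L(A,Q_1)=VR^n$ with $V$ as in Definition 12. Put $A'=V^{-1}AQ_1^{-1}\in R^{n\times m}$. Then $Y^*A'=0$ and $A'^*A'\equiv0\bmod\tau_{Q_2}$.

Let $(B_1,B_2)$ be a right inverse of $(Y,A)^*$. The columns of $(B_1,B_2Q_1^*)$ lie in $\mathcal L(A,Q_1)$. Hence $V^{-1}(B_1,B_2Q_1^*)$ is a polynomial right inverse of $(Y,A')^*$. So $A'$ is a frame for $Q_2$, and

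$$V\mathcal L(A',Q_2)=A(Q_2Q_1)^{-1}R^m+\{v\in\mathcal L(A,Q_1):A^*v\in(Q_2Q_1)^*R^m\}.$$

Vectors in $AQ_1^{-1}R^m$ lie in the first summand. They also satisfy the condition defining the second, because $A^*A\equiv0\bmod\tau_{Q_1}\tau_{Q_2}$. The right-hand side is therefore $\mathcal L(A,Q_2Q_1)$, and the claim follows from (a). ∎

The next lemma identifies the module produced by a block Householder matrix.

**Lemma 14.** *Let $A\in R^{n\times m}$ and $Q\in R^{m\times m}$, with $m\le K$. Suppose that $(Y,A)$ is coprime, that $A^*A=Q+Q^*$, and that $Y^*A=ZQ$ for some $Z\in R^{K\times m}$. Then $Q$ is a denominator, the rational matrix*

$$U_0=I-AQ^{-1}A^*$$

*is unitary, and $U_0R^n=\mathcal L(\widehat A,Q)$ for some frame $\widehat A$. In particular, $Q$ is removable if $Y^*A=0$.*

*Proof.* Let $\mathfrak p=\mathfrak p^*$ be a prime containing $\tau_Q$. Then $Qc=0$ for some nonzero $c\in\kappa(\mathfrak p)^m$. The vector $Ac$ is nonzero, and $(Ac)^*Ac=c^*Qc+(Qc)^*c=0$. So $Q$ is a denominator, and in particular $\det Q\ne0$. Expanding $U_0^*U_0$ gives $I$.

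By Corollary 10, choose $B$ with $Y^*B=Z$, $A^*B=I$, $B^*B\equiv0\bmod\tau_Q$ and $(Y,A,B)$ coprime. Put $\widehat A=A-BQ$. Then $Y^*\widehat A=0$, $\widehat A^*\widehat A=Q^*B^*BQ$, and $(Y,\widehat A)$ is coprime. So $\widehat A$ is a frame.

We have $R^n=\ker A^*\oplus BR^m$. If $v\in\ker A^*$, then $U_0v=v$ and $\widehat A^*v=-Q^*B^*v$. Moreover $U_0B=-\widehat AQ^{-1}$. Hence $U_0R^n\subset\mathcal L(\widehat A,Q)$.

Conversely, any $v\in\mathcal L(\widehat A,Q)$ has polynomial inner products with the columns of $U_0$. Thus $U_0^*v\in R^n$, and $v\in U_0R^n$. Finally, if $Y^*A=0$, then $U_0Y=Y$. ∎

**Lemma 15.** *Every self-adjoint scalar denominator is removable. If $\delta\in R$ and $\delta+\delta^*$ is a denominator, then $\delta$ is a removable denominator.*

*Proof.* We use Lemma 13(c) throughout. Lemma 14 gives the following rule:

$$\text{if } a\in R^n,\ Y^*a=0,\ (Y,a)\text{ is coprime and } a^*a=q+q^*,\text{ then } q \text{ is a removable denominator.} \tag{8}$$

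First let $s=s^*\in R$. Take a frame $a$ for the scalar $1$, and put $p=a^*a/2$. By (8), both $p$ and $p(1+is)$ are removable. Hence $1+is$ is removable.

Next let $\beta=\beta^*$ be a denominator. A frame $a$ for $\beta$ satisfies $a^*a=2\beta^2s$ with $s=s^*$. By (8), $\beta(\beta s+i)$ is removable. So is $\beta s+i=i(1-i\beta s)$, by the previous paragraph. Hence $\beta$ is removable.

Finally, a frame $a$ for $\delta+\delta^*$ satisfies $a^*a=\beta(\delta+\delta^*)$ with $\beta=\beta^*$. By (8), $\beta\delta$ is a removable denominator. So $\beta$ and $\delta$ are denominators. Since $\beta$ is removable, so is $\delta$. ∎

### 4.2. The main uniqueness result

*Proof of Theorem 1.* The "if" part is clear. Suppose that $X^*X=Y^*Y$.

Let $Y'$ be a left inverse of $Y$. The matrix $\Phi=I-YY'$ has rank $n-K\ge K+d$ everywhere and annihilates $Y$. By Lemma 3(b), after multiplying $X$ by a constant unitary matrix we may assume that $(Y,X)$ is coprime. Put

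$$A=X-Y,\qquad Q=A^*X.$$

Then $(Y,A)$ is coprime, $A^*A=Q+Q^*$ and $Y^*A=-Q$. So Lemma 14 applies, and its matrix $U_0$ satisfies $U_0X=X-A=Y$.

It suffices to show that $Q$ is removable. Indeed, Lemmas 13(a) and 14 then give $U_0R^n=VR^n$, with $V$ rational unitary and $VY=Y$. The matrix $U=V^{-1}U_0$ is then polynomial and unitary, and $UX=Y$.

Let $Q_j$ be the leading $j\times j$ block of $Q$. Put $\Delta_j=\det Q_j$ and $\Delta_0=1$. The first paragraph of the proof of Lemma 14, applied to $Q_j$ and the first $j$ columns of $A$, shows that $\Delta_j$ is a denominator.

Let $c_j\in R^K$ be the last column of the adjugate of $Q_j$, padded with zeros. The matrix $C=(c_1,\dots,c_K)$ is upper triangular with diagonal $\Delta_0,\dots,\Delta_{K-1}$. The matrix $QC$ is lower triangular with diagonal $\Delta_1,\dots,\Delta_K$. Put

$$\delta_j=c_j^*Qc_j=\Delta_{j-1}^*\Delta_j,\qquad\text{so that}\qquad \delta_j+\delta_j^*=(Ac_j)^*(Ac_j).$$

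Let $\mathfrak p=\mathfrak p^*$ be a prime containing $\delta_j+\delta_j^*$. If $c_j\neq0$ modulo $\mathfrak p$, then $Ac_j$ is a nonzero isotropic vector over $\kappa(\mathfrak p)$. Otherwise $\mathfrak p$ contains the denominator $\Delta_{j-1}$, and such a vector again exists. So $\delta_j+\delta_j^*$ is a denominator, and $\delta_j$ is removable by Lemma 15.

Suppose that $\Delta_{j-1}$ is removable. By Lemma 15, so is $\Delta_{j-1}^*\Delta_{j-1}$. Lemma 13(c) then shows that $\Delta_{j-1}^*$ is removable, and hence so is $\Delta_j$. By induction, every $\Delta_j$ is removable.

A triangular matrix is a product of unipotent matrices over $R$ and matrices $\operatorname{diag}(1,\dots,\delta,\dots,1)$, where $\delta$ runs over its diagonal entries. By Lemma 13(b,c), both $C$ and $QC$ are removable. A last application of Lemma 13(c) shows that $Q$ is removable. ∎

**Example 16.** The conclusion of Theorem 1 fails for $d=K=1$ and $n=2$. For real $s$ near $1$, the vectors

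$$x_s=\big(s+z/s,\ \sqrt{3-s^2-s^{-2}}\big)^{\top}$$

are coprime factors of $3+z+z^{-1}$. Let $\alpha=(\sqrt5-3)/2$, a root of this polynomial. For $x=(a,b)^\top$, put $x^\perp=(-b^*,a^*)^{\top}$. Then

$$x_s^\perp(\alpha)=\rho_s\,x_s(\alpha),\qquad \rho_s=\frac{s+1/(s\alpha)}{\sqrt{3-s^2-s^{-2}}}.$$

A $2\times2$ paraunitary $U$ satisfies $Ux^\perp=\det U\,(Ux)^\perp$, and $\det U=\zeta z^j$ with $|\zeta|=1$. So $x_s=Ux_1$ forces $|\rho_1/\rho_s|$ to be an integer power of $|\alpha|$. The real function $\rho_s$ has nonzero value and nonzero derivative at $s=1$. Hence no such $U$ exists for $s\neq1$ close to $1$.

## 5. Describing the factorizations

For $d=n=1$, the factorizations in [1] are distinguished by their greatest common divisors. In our setting, this role is played by the *row module* of $X$, the submodule of $R^{1\times K}$ generated by the rows of $X$. The next result allows common divisors and rank-deficient $\Gamma$.

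**Corollary 17.** *Let $\Gamma=X^*X$, where the row module of $X\in R^{n\times K}$ is free of rank $r\ge1$. Let $n$ be admissible for $(d,r)$. Then the factors $Y\in R^{n\times K}$ of $\Gamma$ with the same row module as $X$ are exactly the matrices $UX$ with $U$ paraunitary.*

*Proof.* Multiplication by $U$ preserves both $\Gamma$ and the row module. Conversely, let the rows of $D\in R^{r\times K}$ be a basis of the common row module. Write $X=X_0D$ and $Y=Y_0D$. The rows of $D$ are combinations of those of $X$, and also of those of $Y$. So $X_0$ and $Y_0$ have left inverses. Since $D$ has rank $r$, we get $X_0^*X_0=Y_0^*Y_0$. Theorem 1 now applies to $X_0$ and $Y_0$. ∎

For instance, let $K=1$ and let $n$ be admissible. Consider two factors $qX_0$ and $q'Y_0$ of the same nonzero polynomial, with $X_0$ and $Y_0$ coprime. They differ by a paraunitary matrix exactly when $q'/q$ is a unit of $R$.

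### 5.1. Case of the identity matrix

*Proof of Corollary 2.* The matrix $X$ is coprime because $X^*$ is a left inverse. Apply Theorem 1 to $X$ and the first $K$ columns of $I_n$. ∎

**Corollary 18.** *Let $D$ be an expanding $d\times d$ integer matrix such that $n=|\det D|$ is admissible for $(d,1)$. Let $\varphi\in L^2(\mathbb R^d)$ be a compactly supported scaling function, with orthonormal integer translates, of a multiresolution analysis with dilation $D$. Then this multiresolution analysis has $n-1$ compactly supported orthonormal wavelets, possibly complex-valued. Each is a finite linear combination of the functions $\varphi(D\cdot-\alpha)$, $\alpha\in\mathbb Z^d$.*

*Proof.* By orthonormality and compact support, the refinement mask of $\varphi$ is finite. Its $n$ normalized polyphase components form a vector $x\in R^n$ with $x^*x=1$. Complete $x$ by Corollary 2. By the standard construction [5], the other $n-1$ columns are the polyphase components of the masks of orthonormal wavelets. These masks are finite. ∎

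The hypothesis on $D$ holds whenever $|\det D|$ is a power of two and at least $2d+8$. It thus holds for $D=2I$ when $d\ge4$, but not when $d=2$ or $3$. In every dimension, it holds for all sufficiently high powers of any expanding integer matrix.

## Appendix A. Admissible sizes

If $n\ge2t$ is a power of two, then $\ell=n/2$ satisfies (2).

Now let $n\ge3t$, and define $k$ by $2^k<n\le2^{k+1}$. If $n\ge2^k+t$, take $\ell=2^k$. If $n<2^k+t$ and $k\ge d-1$, take $\ell=2^{k-1}\geq 2^{d-2}$. In this case $2\ell>n-t\ge2t$ and $n-\ell>\ell$, so (2) holds.

A size that is not admissible therefore satisfies either $n<3t$, or $2^k<n<2^k+t$ for some $0\le k\le d-2$. There are fewer than $(d+2)t$ such positive integers.
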